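# A SHARP EQUIVARIANT INDEX BOUND IN SECOND-ORDER NECESSARY CONDITIONS FOR ABNORMAL PROBLEMS WITH WEAKLY 2-NORMAL EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Abstract: Suppose that the active gradients at a local minimizer have corank $d\ge1$. Arutyunov, Karamzin and Pereira showed that multipliers of index at most $d-1$ suffice in the second-order necessary conditions. We reduce this set when a compact group preserves the first derivatives and the Hessians of the Lagrangian. If the equality constraints are weakly 2-normal (for instance, have independent gradients), it suffices to use multipliers whose index, increased by a positive weight for each type of irreducible representation in the negative space, is at most $d$. This bound is optimal for every compact group. When weak 2-normality fails, the earlier conditions hold for every objective. The result therefore contains the earlier theorem, to which it reduces for the trivial group.

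Keywords: Mathematical Programming, Second-order Necessary Conditions, Abnormal Points, Symmetry, Quadratic Mappings

## 1. INTRODUCTION

This article concerns the problem

$$(\mathcal P)\qquad f(x)\to\min,\qquad F_1(x)=0,\qquad F_2(x)\le 0,$$

in which $X$ is a real linear space and $f:X\to\mathbb R$, $F_1:X\to\mathbb R^{k_1}$, $F_2:X\to\mathbb R^{k_2}$ are smooth.

Let $x_0$ be a local minimizer with $k$ active constraints, equalities included. Let $N$ be the common kernel of their gradients, and let $d$ be $k$ minus the rank of these gradients. The point is *abnormal* if $d\ge1$. The *index* of a Lagrange multiplier is the largest dimension of a subspace of $N$ on which the Hessian of the Lagrangian is negative definite.

By (Arutyunov, 1998; Arutyunov, 2000), for each critical direction $h$ some multiplier of index at most $d$ has a Hessian that is nonnegative at $h$. At abnormal points the bound was lowered to $d-1$, in (Arutyunov and Karamzin, 2006) for equality constraints and in (Arutyunov, Karamzin and Pereira, 2008, Theorem 2.1) for $(\mathcal P)$. The multipliers of index at most $d-1$ form the set denoted there by $\Lambda_{k-1}(x_0)$.

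In a problem with symmetry this set can be far too large. Take $r\ge2$ and $k=r(r+3)/2$. Let $M_1,\dots,M_k$ be a basis of the traceless symmetric matrices of order $r+1$, with $M_1=\operatorname{diag}(-r,1,\dots,1)$, and consider

$$(E1)\quad\begin{cases}t\to\min\\ \operatorname{tr}(x^{T}M_ix)-t\le0,\quad i=1,\dots,k,\end{cases}$$

where $x$ is an $(r+1)\times r$ matrix. The origin is not a local minimizer. Indeed, some traceless symmetric $S$ has $\operatorname{tr}(M_iS)=-1$ for all $i$, and $S+cI=xx^T$ for suitable $c$ and $x$. Yet $\Lambda_{k-1}(0)\ne\emptyset$: the first constraint gives a multiplier of index $r$, while the permitted index $d-1=k-2$ is about $r^2/2$.

Our purpose is to replace the bound on the index by

$$\text{index}+\sum_\rho s_\rho\le d. \tag{1}$$

The sum runs over the distinct irreducible representations of the symmetry group that occur in the negative space of the Hessian. The weight $s_\rho$ is a positive integer, equal to $r(r+1)/2$ for a representation of real type and dimension $r$. In $(E1)$, with the group $O(r)$, the left side of (1) is at least $k>d$ for every multiplier, so the origin is rejected.

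We prove (1) when the group preserves the first derivatives and each Hessian of the Lagrangian, and the equality constraints satisfy a variant of the 2-normality of (Arutyunov, 1998). No constraint qualification is imposed on the inequalities. We also show that every representation allowed by (1) is needed in some problem.

The proof shows that the image of an auxiliary quadratic mapping is not dense, and then examines a preimage of least rank near its boundary. Several ingredients come from earlier work. The rank reduction is that of (Barvinok, 1995; Pataki, 1998); for separate blocks it is the Shapley–Folkman argument, see (Starr, 1969). The treatment of rank-deficient points is that of (Journée et al., 2010). Lemma 3.2 adapts the perturbation method of (Arutyunov, 2000).

The closest precedent for (1) is (Boumal, Voroninski and Bandeira, 2020, Theorem 3.4). It bounds the number of negative eigenvalues at a second-order critical point of a factorized real semidefinite program, assuming that the constraints have constant rank. We use their dimension count, extended to several blocks over $\mathbb R$, $\mathbb C$ and $\mathbb H$. Further results on abnormal problems are surveyed in (Arutyunov, 2012).

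## 2. THE MAIN RESULT

Minimality and smoothness refer to the finite topology. Thus, on each finite-dimensional subspace containing $x_0$, the data are twice continuously differentiable near $x_0$, and $x_0$ is a local minimizer. Inactive constraints are discarded, so that $F_2(x_0)=0$ and $k=k_1+k_2$. Write $F=(F_1,F_2)$. Derivatives without an argument are taken at $x_0$. Put

$$N=\ker F',\qquad d=k-\operatorname{rank}F',\qquad W=(\operatorname{im}F_1')^\perp\subseteq\mathbb R^{k_1},\qquad \ell=\dim W\le d.$$

The set $\Lambda$ of Lagrange multipliers consists of the unit vectors $\lambda=(\lambda^0,\lambda^1,\lambda^2)$ with

$$\lambda^0f'+\langle\lambda^1,F_1'\rangle+\langle\lambda^2,F_2'\rangle=0,\qquad\lambda^0\ge0,\quad\lambda^2\ge0 .$$

The Hessian of the Lagrangian and the critical cone are

$$H_\lambda(x)=\lambda^0f''[x,x]+\langle\lambda^1,F_1''[x,x]\rangle+\langle\lambda^2,F_2''[x,x]\rangle,$$

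$$\mathcal K=\{h\in X:\ f'h\le0,\ F_1'h=0,\ F_2'h\le0\}.$$

We denote by $\operatorname{ind}\lambda$ the negative index of $H_\lambda$ on $N$.

The symmetry is described by the following assumption.

**(S)** *A compact group $G$ acts linearly on a subspace $Z$, where $N\subseteq Z\subseteq X$. Each vector of $Z$ lies in a finite-dimensional invariant subspace on which the action is continuous. The restrictions to $Z$ of $f'$, of $F'$ and of every $H_\lambda$, $\lambda\in\Lambda$, are invariant.*

The mappings $f$ and $F$ themselves need not be invariant. Assumption (S) always holds for $Z=X$ and the trivial group.

Let $\rho$ be an irreducible real representation of $G$, taken up to isomorphism, and let $n_\rho$ be its dimension. Its commuting algebra $\mathbb D_\rho$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $\beta_\rho=1$, $2$ or $4$. Put

$$r_\rho=n_\rho/\beta_\rho,\qquad s_\rho=r_\rho+\beta_\rho\,r_\rho(r_\rho-1)/2 .$$

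Thus $s_\rho$ is the real dimension of the space of Hermitian matrices of order $r_\rho$ over $\mathbb D_\rho$.

For an invariant quadratic form $q$, let $m_\rho(q)$ be the supremum of the multiplicity of $\rho$ in the finite-dimensional invariant subspaces on which $q$ is negative definite. The negative index of $q$ is $\sum_\rho m_\rho(q)n_\rho$. For a set $J$ of irreducible representations, put

$$\kappa_J(q)=\sum_{\rho\in J,\ m_\rho(q)>0}\bigl(m_\rho(q)\,n_\rho+s_\rho\bigr).$$

We omit $J$ when it contains all of them, and write $m_\rho(\lambda)$ and $\kappa_J(\lambda)$ when $q=H_\lambda|_N$. Then $\kappa(\lambda)$ is the left side of (1). Define

$$\Lambda^G=\{\lambda\in\Lambda:\ \kappa(\lambda)\le d\},$$

$$\Xi=\{\lambda=(0,\xi,0):\ \xi\in W,\ |\xi|=1,\ \operatorname{ind}\lambda\le\ell-1\}.$$

The equality constraints are called *weakly 2-normal* at $x_0$ if $0\notin\operatorname{conv}\Xi$. This holds when they are absent or have independent gradients, because $\Xi$ is then empty.

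**Theorem 2.1** *Let $x_0$ be a local minimizer of $(\mathcal P)$ and let (S) hold. If the equality constraints are weakly 2-normal, then $\Lambda^G\ne\emptyset$ and*

$$\max_{\lambda\in\Lambda^G}H_\lambda(h)\ge0\qquad\forall h\in\mathcal K\cap Z. \tag{2}$$

*Without weak 2-normality, the same holds with $\Lambda^G\cup\Xi$ in place of $\Lambda^G$.*

At an abnormal point $\Lambda^G\cup\Xi\subseteq\Lambda_{k-1}(x_0)$, since $s_\rho\ge1$ and $\ell\le d$. For the trivial group the two sets coincide, and we recover the theorem of Arutyunov, Karamzin and Pereira.

Under the Mangasarian–Fromovitz constraint qualification (MFCQ), the bound can be localized. Let $Z_J$ be the sum of the isotypic components of $Z$ with types in $J$. Let $\nu_J\le d+1$ be the dimension of the linear span of the forms $H_\lambda|_{Z_J}$, $\lambda\in\Lambda$.

**Theorem 2.2** *Let $x_0$ be a local minimizer of $(\mathcal P)$ at which (S) and MFCQ hold. For every $h\in\mathcal K\cap Z$ there is $\lambda\in\Lambda$ such that $H_\lambda(h)\ge0$ and*

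$$\kappa_J(\lambda)\le\max\{\nu_J-1,0\}\quad\text{for all }J\text{ simultaneously.} \tag{3}$$

## 3. PROOF OF THE MAIN RESULT

We use the standard description of real representations, see (Bröcker and tom Dieck, 1985, Chapter II). In a finite-dimensional $G$-space $V$, the isotypic component $V_\rho$ can be identified with the space of matrices over $\mathbb D_\rho$ having $r_\rho$ columns and one row for each copy of $\rho$. The group acts by right multiplication by unitary matrices. By Schur's lemma, each invariant symmetric bilinear form is

$$q(u,v)=\sum_\rho\operatorname{Re}\operatorname{tr}(u_\rho^*\,q_\rho\,v_\rho), \tag{4}$$

with Hermitian matrices $q_\rho$, and $m_\rho(q)$ is the number of negative eigenvalues of $q_\rho$. We write $q(u)=q(u,u)$. The choice $q_\rho=I$ gives an invariant scalar product.

The numbers $m_\rho(q)$ and $\kappa_J(q)$ are lower semicontinuous in $q$. They do not increase when $q$ is restricted to an invariant subspace or replaced by a larger invariant form. Lower semicontinuity shows that $\Lambda^G$ and $\Xi$ are compact. For a cone $D$, let $D^*=\{\lambda:\langle\lambda,c\rangle\ge0\ \ \forall c\in D\}$.

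**Lemma 3.1** *Let $V$ be a finite-dimensional $G$-space, $Y$ a Euclidean space, $Q:V\to Y$ an invariant quadratic mapping, and $D\subseteq Y$ a closed convex cone. Put $Y_J=\operatorname{span}Q(V_J)$. If $S=Q(V)+D$ is not dense in $Y$, then for every $h\in V$ there is a unit vector $\lambda\in D^*$ with*

$$\langle\lambda,Q(h)\rangle\ge0,\qquad\kappa_J(\langle\lambda,Q\rangle)\le\max\{\dim Y_J-1,0\}\quad\forall J.$$

*Proof.* Put $y=Q(h)$ and fix $\eta>0$. By compactness and semicontinuity, it suffices to prove the assertion with $\langle\lambda,y\rangle\ge-\eta$ as the first inequality.

*Step 1: choice of the multiplier.* Take $p\notin\overline S$ and put $g(t)=\operatorname{dist}(p+ty,S)$ for $t\ge0$. Then $g(0)>0$, and $g(t)\le|p|$ because $ty\in S$. Hence there is $t_1>0$ with

$$\gamma:=\min_{[0,t_1]}g>0,\qquad g(t_1)-g(0)<\eta t_1 .$$

Indeed, take $t_1$ just before the first zero of $g$, or take it large if $g$ has no zero. For $\delta>0$ define

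$$g_\delta(t)=\min_{u\in V,\ c\in D}\bigl\{|Q(u)+c-p-ty|+\delta\log(1+|u|^2)\bigr\}.$$

The minimum is attained, $g_\delta$ is Lipschitz, and $g_\delta\to g$ pointwise as $\delta\to0$. So for small $\delta$ there is $t\in(0,t_1)$ at which $g_\delta'(t)$ exists and is less than $\eta$.

Among the minimizers for this $t$, choose $(u,c)$ with the least value of $\sum_\rho\operatorname{rank}u_\rho$. Write

$$Q(u)+c-p-ty=a\lambda_\delta,\qquad|\lambda_\delta|=1,\quad a\ge\gamma .$$

Varying $c$ gives $\lambda_\delta\in D^*$. With $(u,c)$ fixed, the expression in braces majorizes $g_\delta$ and equals it at $t$. Hence $\langle\lambda_\delta,y\rangle=-g_\delta'(t)>-\eta$.

Let $\delta\to0$ along a sequence for which $\lambda_\delta\to\lambda$. It remains to bound $\kappa_J(\langle\lambda,Q\rangle)$.

*Step 2: optimality conditions in $u$.* Put $\sigma=\delta/(1+|u|^2)$ and $P(v)=\langle\lambda_\delta,Q(v)\rangle+\sigma|v|^2$. The form $P$ is invariant and tends to $\langle\lambda,Q\rangle$. Expand the minimized expression along $u+\tau v$. The coefficient of $\tau$ is $2P(u,v)$, so

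$$P_\rho u_\rho=0\quad\forall\rho,\qquad\sigma\langle u,v\rangle=-\langle\lambda_\delta,Q(u,v)\rangle\quad\forall v. \tag{5}$$

The coefficient of $\tau^2$ is

$$P(v)+\frac2a\Bigl(|Q(u,v)|^2-\langle\lambda_\delta,Q(u,v)\rangle^2\Bigr)-\frac2\delta\,\sigma^2\langle u,v\rangle^2 .$$

It is nonnegative, and (5) gives

$$P(v)\ge\frac2\delta\langle\lambda_\delta,Q(u,v)\rangle^2-\frac2\gamma|Q(u,v)|^2\qquad\forall v\in V. \tag{6}$$

*Step 3: the dimension count.* Fix $J$. Put $m_\rho=m_\rho(\langle\lambda,Q\rangle)$ and $J'=\{\rho\in J:m_\rho>0\}$. We may assume $J'\ne\emptyset$. Then some $b\in Y_J$ has $\langle\lambda,b\rangle\ne0$. Choose $E\subseteq V_{J'}$ of dimension $\sum_{J'}m_\rho n_\rho$ on which $\langle\lambda,Q\rangle$ is negative definite.

For small $\delta$, the form $P$ is negative definite on $E$, each $P_\rho$ with $\rho\in J'$ has a negative eigenvalue, and $\langle\lambda_\delta,b\rangle^2/\delta>|b|^2/\gamma$. By (6),

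$$Q(u,v)\in\mathbb Rb\ \Longrightarrow\ P(v)\ge0,\ \text{ with equality only if }Q(u,v)=0. \tag{7}$$

For $\rho\in J'$ the matrix $u_\rho$ has rank $r_\rho$. Otherwise $u_\rho\alpha=0$ for some unit column $\alpha$. For any column $\zeta$, the matrix $v=\zeta\alpha^*\in V_\rho$ then satisfies $Q(u,v)=0$ by (4). This gives $\zeta^*P_\rho\zeta=P(v)\ge0$ for all $\zeta$, a contradiction.

Let $\mathcal T$ be the space of families $T=(T_\rho)$ of Hermitian matrices of orders $r_\rho$, with $T_\rho=0$ for $\rho\notin J'$. Write $uT=(u_\rho T_\rho)$. By (4) and polarization, $Q(u,v)\in Y_J$ for $v\in V_J$. We claim that the linear mapping

$$E\times\mathcal T\to Y_J/\mathbb Rb,\qquad(z,T)\mapsto Q(u,z+uT)$$

is injective.

Let $(z,T)$ lie in its kernel. By (5), $uT$ is in the kernel of $P$, so $P(z+uT)=P(z)\le0$. Now (7) gives $z=0$ and $Q(u,uT)=0$, and (5) gives $\langle u,uT\rangle=0$.

Suppose $T\ne0$. Choose $\theta\in\mathbb R$ so that all the matrices $I+\theta T_\rho$ are positive semidefinite and one is singular. Put $\tilde u_\rho=u_\rho(I+\theta T_\rho)^{1/2}$. By (4), every invariant form satisfies $q(\tilde u)=q(u)+\theta q(u,uT)$. Thus $Q(\tilde u)=Q(u)$ and $|\tilde u|=|u|$. So $(\tilde u,c)$ is a minimizer of smaller total rank, which is impossible.

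The mapping is therefore injective, and $\kappa_J(\langle\lambda,Q\rangle)=\dim E+\dim\mathcal T\le\dim Y_J-1$. ∎

The next lemma handles dependent equality constraints.

**Lemma 3.2** *Let $U$ be a closed Euclidean ball with center $u$ and radius $R$. Let $q:U\to W$ be of class $C^2$, where $\dim W=\ell\ge1$, and let $0<|q(u)|\le2$. Suppose that, for each $x\in U$ and each unit $\xi\in W$ with $\langle\xi,q(u)\rangle\ge0$,*

$$\langle\xi,q''(x)[z,z]\rangle\le-\gamma|z|^2$$

*on some $\ell$-dimensional subspace. If $\gamma R^2>4$, then $q$ has a zero in $U$.*

*Proof.* Choose $a$ with $R^{-2}<a<\gamma/4$. For $j\ge1$, let $(x,\chi)$ minimize

$$j|q(x)-\chi q(u)|^2+\chi+a|x-u|^2$$

over $U\times[0,\infty)$. The value at $(u,1)$ is $1$, so $x$ is interior to $U$.

Suppose $\chi>0$, and put $\mu=2j(q(x)-\chi q(u))$. Stationarity in $\chi$ gives $\langle\mu,q(u)\rangle=1$, hence $|\mu|\ge1/2$. The subspace $\{z:q'(x)z\in\mathbb Rq(u)\}$ has codimension at most $\ell-1$. It therefore contains $z\ne0$ with $\langle\mu,q''(x)[z,z]\rangle\le-\gamma|z|^2/2$. Write $q'(x)z=\chi'q(u)$. The second derivative of the minimized function along $(z,\chi')$ is

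$$\langle\mu,q''(x)[z,z]\rangle+2a|z|^2<0,$$

a contradiction. Hence $\chi=0$ and $|q(x)|^2\le1/j$. Let $j\to\infty$. ∎

*Proof of Theorem 2.1.* If $0\in\operatorname{conv}\Xi$, then $\max_{\Xi}H_\lambda(h)\ge0$ for all $h$, since $H_\lambda$ is linear in $\lambda$. So assume weak 2-normality. Let $x_0=0$ and $f(0)=0$, and fix $h\in\mathcal K\cap Z$. The choice $h=0$ will give $\Lambda^G\neq\emptyset$.

We distinguish *Case A*, where $f'$ vanishes on $N$, and *Case B*, where it does not. In Case B we may assume $f'h<0$: add to $h$ a small vector of $N$ on which $f'$ is negative, and pass to the limit in the compact set $\Lambda^G$.

*Step 1: reduction to finite dimension.* The vectors $gh-h$, $g\in G$, span a finite-dimensional invariant subspace of $N$. Let $M\subseteq N$ be any finite-dimensional invariant subspace containing it. The sets

$$\{\lambda\in\Lambda:\ H_\lambda(h)\ge0,\ \kappa(H_\lambda|_M)\le d\} \tag{8}$$

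are compact and decrease as $M$ grows, and $\kappa(\lambda)=\sup_M\kappa(H_\lambda|_M)$. It suffices to show that (8) is nonempty for all sufficiently large $M$. Give the invariant space $V=M+\mathbb Rh$ an invariant Euclidean norm.

Suppose $\ell\ge1$. By separation, some unit $v\in W$ has $\langle\xi,v\rangle<0$ whenever $(0,\xi,0)\in\Xi$. So for each unit $\xi\in W$ with $\langle\xi,v\rangle\ge0$, the form $\langle\xi,F_1''\rangle$ is negative definite on an $\ell$-dimensional subspace of $N$. By compactness finitely many such subspaces suffice, and we let $M$ contain them. There are then $\gamma>0$ and $\theta\in(0,1/2]$ such that, for every unit $\xi\in W$ with $\langle\xi,v\rangle\ge-\theta$,

$$\langle\xi,F_1''[z,z]\rangle\le-2\gamma|z|^2\quad\text{on an $\ell$-dimensional subspace of }M. \tag{9}$$

Put $R=3/\sqrt\gamma$. If $\ell=0$, put instead $v=0$, $\theta=1/2$ and $R=0$.

*Step 2: the quadratic model.* Define an invariant linear functional $\psi$ on $V$ as follows. If $h\notin N$, let $\psi|_M=0$ and $\psi(h)=1$. If $h\in N$, let $\psi=-f'$. Every $u\in V$ with $\psi(u)\ge0$ satisfies

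$$F_1'u=0,\qquad F_2'u\le0,\qquad\text{and, in Case A, }f'u\le0. \tag{10}$$

Let $Y=\mathbb R\times\mathbb R^{k_1}\times\mathbb R^{k_2}$, $C=\mathbb R_+\times\{0\}\times\mathbb R_+^{k_2}$ and $e=(1,0,(1,\dots,1))$. Define $A:X\to Y$ and $Q=(Q_0,Q_1,Q_2):V\to Y$ by $Q_i(u)=\frac12F_i''[u,u]$ for $i=1,2$, and

$$\text{Case A:}\quad A=(f',F'),\quad Q_0(u)=\tfrac12f''[u,u];$$

$$\text{Case B:}\quad A=(0,F'),\quad Q_0(u)=\psi(u)\,f'u .$$

The cone $D=\operatorname{im}A+C$ is polyhedral. Its dual $D^*$ is generated by $\Lambda$ in Case A. In Case B all multipliers have $\lambda^0=0$, and $D^*$ is generated by $\Lambda$ and $(1,0,0)$.

Let $\pi$ be the orthogonal projector onto $Y_0=\operatorname{span}D^*$. Then $\dim Y_0\le d+1$ and $Y_0^\perp\subseteq D$, and $\pi Q$ is invariant by (S). Put

$$S_\varepsilon=\{Q(u)+\varepsilon|u|^2e:\ u\in V\}+D .$$

*Step 3: $S_\varepsilon$ is not dense in $Y$ if $\varepsilon>0$, or if $\varepsilon=\ell=0$.* Suppose it is dense. Then for every $\Gamma>0$ there are $u\in V$, $w\in X$ and $c\in C$ with

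$$\bigl|Q(u)+Aw+c+(\varepsilon|u|^2+\Gamma)e-(0,v,0)\bigr|<\theta/2. \tag{11}$$

Changing the sign of $u$ if necessary, assume $\psi(u)\ge0$. Let $U=\{u+z:z\in M,\ |z|\le R\}$.

Fix a linear mapping $B:\mathbb R^{k_1}\to X$ that vanishes on $W$ and is a right inverse of $F_1'$ on $\operatorname{im}F_1'$. For $u'\in U$ put

$$w(u')=w-B\bigl(F_1'w+Q_1(u')\bigr).$$

By (11), $|F_1'w+Q_1(u)|\le2$. Hence

$$\bigl|Q(u')+Aw(u')-Q(u)-Aw\bigr|\le c_1(1+R|u|)\qquad\forall u'\in U,$$

with $c_1$ independent of $\Gamma$, $u$ and $w$. Since $\varepsilon>0$ or $R=0$, the quantity $c_1(1+R|u|)-\varepsilon|u|^2$ is bounded above. So (11) allows us to fix $\Gamma$ so large that

$$\text{the $f$- and $F_2$-coordinates of }Q(u')+Aw(u')\text{ are at most }-1\text{ on }U. \tag{12}$$

In Case A, $\psi$ is constant on $U$. In Case B, (12) gives $\psi(u')f'u'\le-1$, so $\psi>0$ and $f'<0$ on the connected set $U$. In both cases (10) holds on $U$.

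Take a finite-dimensional subspace $X'$ containing $V$, $w$ and $\operatorname{im}B$. The implicit function theorem gives a $C^2$ mapping $\varphi$, from a neighborhood of zero in $X'\cap\ker F_1'$ to $X'$, with

$$F_1(\varphi(z))\in W,\qquad\varphi(z)=z-\tfrac12BF_1''[z,z]+o(|z|^2).$$

At zero, $F_1\circ\varphi$ vanishes together with its first derivative. Its second derivative there is $\operatorname{pr}_WF_1''$, where $\operatorname{pr}_W$ is the orthogonal projector onto $W$. For small $\tau>0$ and $u'\in U$, put

$$x_\tau(u')=\varphi\bigl(\tau u'+\tau^2(w-BF_1'w)\bigr),\qquad q_\tau(u')=\tau^{-2}F_1(x_\tau(u')).$$

As $\tau\to0$, uniformly on $U$,

$$x_\tau(u')=\tau u'+\tau^2w(u')+o(\tau^2),\qquad q_\tau\to\operatorname{pr}_WQ_1,\qquad q_\tau''\to\operatorname{pr}_WF_1''|_M .$$

By (11), $|q_\tau(u)-v|<\theta$ for small $\tau$. If $\ell\ge1$, then (9) and Lemma 3.2 give $u_\tau\in U$ with $q_\tau(u_\tau)=0$. If $\ell=0$, take $u_\tau=u$. The point $x=x_\tau(u_\tau)$ satisfies $F_1(x)=0$ and, by (10) and (12),

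$$F_2(x)=\tau F_2'u_\tau+\tau^2\bigl(F_2'w(u_\tau)+Q_2(u_\tau)\bigr)+o(\tau^2)<0 .$$

In Case A the same expansion gives $f(x)<0$. In Case B, $f(x)=\tau f'u_\tau+O(\tau^2)<0$, because $\max_Uf'<0$. Since $x\to0$ in $X'$, this contradicts local minimality.

*Step 4: conclusion.* We have $S_\varepsilon=\pi S_\varepsilon+Y_0^\perp$, so $\pi S_\varepsilon$ is not dense in $Y_0$. Apply Lemma 3.1 to the mapping $\pi(Q+\varepsilon|\cdot|^2e)$ and the cone $\pi D$, and let $\varepsilon\to0$. We obtain a unit vector $\mu\in D^*$ with

$$\langle\mu,Q(h)\rangle\ge0,\qquad\kappa(\langle\mu,Q\rangle)\le d .$$

In Case A, $\mu$ belongs to the set (8).

In Case B, $Q_0(h)<0$ and $\mu^0\ge0$, so $(\mu^1,\mu^2)\ne0$. Let $\lambda\in\Lambda$ be the normalization of $(0,\mu^1,\mu^2)$. Then $H_\lambda|_V$ is a positive multiple of $\langle\mu,Q\rangle-\mu^0Q_0$, and hence $H_\lambda(h)\ge0$. As $Q_0\le0$ on $M$, we also get $\kappa(H_\lambda|_M)\le d$. So $\lambda$ belongs to (8). ∎

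*Proof of Theorem 2.2.* MFCQ gives $\ell=0$ and a multiplier with $\lambda^0>0$, so we are in Case A. By Step 3, Lemma 3.1 applies to $\pi Q$ itself. The dimension of $\operatorname{span}\pi Q(V_J)$ equals that of the space of forms $\langle\mu,Q\rangle|_{V_J}$, $\mu\in Y_0$, and so is at most $\nu_J$. This gives a multiplier with $H_\lambda(h)\ge0$ for which $H_\lambda|_M$ satisfies all the inequalities (3). The compactness argument of Step 1 completes the proof. ∎

## 4. DISCUSSION

*What does the bound give for specific symmetries?*

Assume weak 2-normality. Suppose first that $Z=Z_0\oplus\dots\oplus Z_p$, that all $H_\lambda$ are block diagonal, and that $f'$ and $F'$ vanish on $Z_1,\dots,Z_p$. The sign changes of $Z_1,\dots,Z_p$ satisfy (S), and (1) becomes

$$\operatorname{ind}\lambda+\#\{i:\ H_\lambda\text{ is not nonnegative on }N\cap Z_i\}\le d .$$

The earlier theorem gains one unit in total, whereas here a unit is gained for each such block.

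Suppose next that $N$ consists of real matrices with $r$ columns, and that (S) holds for the right action of $O(r)$. Then (2) needs only multipliers whose index is zero or at most $d-r(r+1)/2$.

More generally, if $n_\rho+s_\rho>d$ for every $\rho$ occurring in $N$, then each multiplier of $\Lambda^G$ has a nonnegative Hessian on all of $N$. If also $\mathcal K\subseteq N$, this is the classical condition with one multiplier. For a single representation, this threshold corresponds to the convexity theorem of (Au-Yeung and Poon, 1979).

Under MFCQ, Theorem 2.2 gives a multiplier with nonnegative Hessian on $N$ as soon as $\nu_{\{\rho\}}\le n_\rho+s_\rho$ for each $\rho$, however large $d$ is. For the trivial group this is the rank-two condition of (Haeser, 2017).

*Can the bound be lowered?*

It cannot, for any group.

**Theorem 4.1** *Let $G$ be a compact group and $E\ne0$ a finite-dimensional real representation with multiplicities $m_\rho$. Suppose that $\sum_{m_\rho>0}(m_\rho n_\rho+s_\rho)\le d$. Then there is a $G$-invariant problem $(\mathcal P)$ with a minimizer of corank $d$ satisfying MFCQ, and a critical direction $h$, such that every $\lambda\in\Lambda$ with $H_\lambda(h)\ge0$ has $m_\rho(\lambda)\ge m_\rho$ for all $\rho$.*

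*Proof.* Repeating a constraint raises the corank, so we may assume that the sum equals $d$. Only those $\rho$ with $m_\rho>0$ are used below.

Let $x=(u_\rho,z_\rho,w_\rho)_\rho$ be a family of matrices over $\mathbb D_\rho$, with $u_\rho$ of size $r_\rho\times r_\rho$ and $z_\rho,w_\rho$ of size $m_\rho\times r_\rho$. The group acts on the right. Let $\omega=(S_\rho,L_\rho)_\rho$, with $S_\rho$ Hermitian of order $r_\rho$ and $L_\rho$ of size $m_\rho\times r_\rho$. These parameters form a real space of dimension $d$. The invariant quadratic form

$$p(\omega,x)=\sum_\rho\Bigl(|w_\rho|^2+2\langle w_\rho,z_\rho-L_\rho u_\rho\rangle+|z_\rho|^2\operatorname{tr}S_\rho-\langle u_\rho,S_\rho u_\rho\rangle\Bigr)$$

is affine in $\omega$. Let $\Omega$ be the compact set given by $S_\rho\succeq0$, $\operatorname{tr}S_\rho\le2$ and $|L_\rho|\le2$ for all $\rho$.

We claim that $\max_{\omega\in\Omega}p(\omega,x)\ge0$ for every $x$. With the subscript omitted, each summand is at least

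$$-|z-Lu|^2+|z|^2\operatorname{tr}S-\langle u,Su\rangle .$$

Let $\alpha$ be the least eigenvalue of $uu^*$, with unit eigenvector $\zeta$. If $\alpha\le|z|^2/2$, the choice $L=0$, $S=2\zeta\zeta^*$ gives $|z|^2-2\alpha\ge0$. Otherwise $u$ is invertible, and the choice $S=0$, $L=zu^{-1}$ gives zero, with $|L|^2\le|z|^2/\alpha<2$. This proves the claim.

Choose affine coordinates for $\omega$ that are nonnegative on $\Omega$ and include all the traces $\operatorname{tr}S_\rho$. Requiring the coordinates to be nonnegative, and bounding their sum by a large constant, gives a simplex $\Delta\supseteq\Omega$. Let $\omega_0,\dots,\omega_d$ be its vertices, and consider

$$(E2)\quad\begin{cases}t\to\min\\ p(\omega_i,x)-t\le0,\quad i=0,\dots,d.\end{cases}$$

By the claim, the origin is a minimizer. All the constraint gradients there are equal and nonzero, so the corank is $d$ and MFCQ holds. Each $H_\lambda$ is a positive multiple of $p(\omega,\cdot)$ for some $\omega\in\Delta$.

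Let $h$ have $t=0$, $u_\rho=I$ and $z_\rho=w_\rho=0$. Then $p(\omega,h)=-\sum_\rho\operatorname{tr}S_\rho$, so $H_\lambda(h)\ge0$ forces all the traces to vanish. In that case $p(\omega,x)=-\sum_\rho|z_\rho|^2$ on the subspace given by $t=0$, $u_\rho=0$, $w_\rho=-z_\rho$. This subspace lies in $N$ and is isomorphic to $E$. ∎

In $(E2)$ we have $\nu_J\le1+\sum_{\rho\in J,\,m_\rho>0}(m_\rho n_\rho+s_\rho)$. Hence all the inequalities (3) are attained at once.

*How restrictive is weak 2-normality?*

When it fails, the multipliers of $\Xi$ alone satisfy the conditions of (Arutyunov, Karamzin and Pereira, 2008). They do so for every objective, whether or not $x_0$ is optimal. So the assumption excludes only points at which those conditions carry no information.

It can also be dropped whenever $\Xi\subseteq\Lambda^G$. Since $s_\rho\le n_\rho(n_\rho+1)/2$, a multiplier of index $j$ has $\kappa(\lambda)\le j(j+3)/2$. Thus, under (S), inequality (2) holds at every local minimizer with $d\ge(\ell-1)(\ell+2)/2$, and in particular whenever $\ell\le2$. Whether weak 2-normality can be removed in all cases is left open.
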